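# Phase transition of the *exact* parametric manifold in real phase retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the smallest amplitude loss that real Gaussian phase retrieval attains at a prescribed norm and overlap. Stojnic bounded this *parametric manifold* from below by plain and lifted random duality. He found numerically that the two bounds have a single *funneling point* once the oversampling ratio $\alpha$ exceeds $1.7932$ and about $1.4$, respectively. We replace the bounds by the exact limit, which we derive from the recent Parisi formula for the spherical perceptron, and we prove a phase transition for its shape. On the unit ball the exact manifold has a single funneling point for every $\alpha\ge 4/3$. Without a norm constraint the same holds for $\alpha\ge4$. For $\alpha$ slightly above $1$ there is a second funneling point. The main tool is a comparison inequality valid for every trial profile, so the optimizer never has to be computed.

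**Index Terms: Phase retrieval; Parametric manifold; Random duality; Parisi formula.**

## 1 Introduction

Let $\bar{\mathbf x}\in\mathbb R^n$ be a unit vector and let $A\in\mathbb R^{m\times n}$ have independent standard normal entries. Phase retrieval asks for $\pm\bar{\mathbf x}$ given $A$ and $|A\bar{\mathbf x}|$. We work in the proportional regime $m/n\to\alpha\in(0,\infty)$.

Stojnic [1] proposed to study the loss $\||A\bar{\mathbf x}|-|A\mathbf x|\|_2^2$ through its minimum $\xi(c,x)$ over vectors of squared norm $c$ and overlap $x$. He calls the resulting surface the parametric manifold, and the points that collect its descending paths funneling points. We ask what this surface is, and for which $\alpha$ the signal is its only funneling point.

### 1.1 Related prior work

$\star$ *Random duality theory (RDT).* Theorems 1 and 2 of [1] give asymptotic lower bounds $\phi_0$ and $\bar\phi_0$ on $\xi(c,x)/n$. The thresholds $1.7932$ and $\approx1.4$ come from evaluating these bounds on $c\le1$. Initializers and higher rank measurements are treated similarly in [2, 3]. The shape of a lower bound does not determine the shape of $\xi$.

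$\star$ *Perceptron free energies.* The spherical perceptron formula predicted in [4] was proved for a deterministic potential in [5] and for i.i.d. random potentials in [6]; see also [7]. It is the one deep result that we use. Zero temperature formulas for empirical risk minimization are conjectured in [8]. The martingale form used below is related to the dual control problems of [9, 10].

$\star$ *Landscapes and algorithms.* The information theoretic threshold is $\alpha=1$, and that of Bayesian message passing is about $1.13$ [11, 12]. Critical points in $\mathbb R^n$ of phase retrieval losses are studied in [13, 14]. The relation between monotone overlap profiles and computational hardness is examined in [15].

### 1.2 Our contributions

- We identify the limit of $\xi(c,x)/n$ for all $\alpha,c,x$ (Theorem 1, Section 2).
- We prove a comparison inequality for the limiting functional and turn it into a descent criterion (Section 3).
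- Our main result is that the exact manifold has a single funneling point on $c\le1$ for all $\alpha\ge4/3$. This is below the value predicted in [1]. For $\alpha\geq 4$ the constraint $c\le1$ can be dropped (Theorem 2, Section 4.2).
- We prove that a second funneling point exists for $\alpha$ slightly above $1$ (Theorem 3, Section 4.3).

These results concern the manifold. We neither use nor prove the correspondence with convergence of descent algorithms in $\mathbb R^n$ that is proposed in [1].

## 2 *Real* phase retrieval

The optimization problem of [1] is
$$\xi(c,x)=\min\big\{\||A\bar{\mathbf x}|-|A\mathbf x|\|_2^2:\ \mathbf x^T\bar{\mathbf x}=x,\ \|\mathbf x\|_2^2=c\big\}.$$
We use the coordinates $x\ge0$ and $r=\sqrt{c-x^2}$. The signal is $(x,r)=(1,0)$, and $c\le1$ is the quarter disc $\mathcal D=\{x,r\ge0,\ x^2+r^2\le1\}$. A *funneling point* means a local minimizer of the limit of $\xi/n$ on the domain under consideration.

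Below, $g,Z$ are independent standard normals, with density $\varphi$ and distribution function $\Phi$. Integrals in $t$ are over $[0,1]$ unless indicated.

### 2.1 Exact analysis of $\xi(c,x)$

**1) *Algebraic characterization.*** Let $r>0$. Rotate $\bar{\mathbf x}$ to the first coordinate vector and multiply each row of $A$ by the sign of its first entry $g_i$. Then
$$\frac{\xi(c,x)}{r^2}=E_n:=\min_{\|\boldsymbol\omega\|_2=1}\sum_{i=1}^m\big(|xY_i+\mathbf b_i^T\boldsymbol\omega|-Y_i\big)^2,\qquad Y_i=\frac{|g_i|}r,\tag{1}$$
where the $\mathbf b_i\in\mathbb R^{n-1}$ are standard Gaussian vectors independent of the $Y_i$.

**2) *Determining the dual.*** Let $B$ be a Brownian motion with its filtration $(\mathcal F_t)$. A *sign* is an $\mathcal F_1$-measurable variable $S\in\{\pm1\}$. We write $S=\mathbb ES+\int a_t\,dB_t$ and $S_t=\mathbb E[S|\mathcal F_t]$. For a positive nondecreasing function $w$ on $[0,1]$, put
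$$Q_w(Y,H)=\inf_S\Big\{w(0)(H-Y\,\mathbb ES)^2+\mathbb E\int w(t)(1-Ya_t)^2dt\Big\}.\tag{2}$$
This is nondecreasing, positively homogeneous and superadditive in $w$. In particular it is continuous under uniform convergence of $w$. Since $(\mathbb ES)^2+\mathbb E\int a^2=1$, the function $\sqrt{Q_w}$ is Lipschitz in $(Y,H)$.

Let $\mathcal K$ be the set of positive $w$ such that $1/w$ is concave, nonincreasing and Lipschitz. Let $\mathcal W=\{w\in\mathcal K:w<1\}$. The set $\mathcal K$ is a convex cone, because $(L,L')\mapsto LL'/(L+L')$ is concave and nondecreasing. Concavity of $1/w$ also gives
$$(1-t)\,w(t)\le w(0)\qquad(w\in\mathcal K).\tag{3}$$
With $Y=|g|/r$, define
$$D(w)=\int w-\mathbb E\,Q_w(Y,xY),\qquad \mathcal P(w)=\int\Big(\alpha w-\frac w{1-w}\Big)-\alpha D(w),$$
$$\xi_\infty(x,r)=r^2\sup_{w\in\mathcal W}\mathcal P(w),\qquad \xi_\infty(x,0)=\alpha(1-x)^2.\tag{4}$$
The functional $D$ is homogeneous and subadditive in $w$, and continuous in $(w,x,r)$.

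For constant $w$ we have
$$D(w)=w\,(1-f_q/r^2),\qquad f_q=\mathbb E(|g|-|xg+rZ|)^2.\tag{5}$$
Restricting (4) to constants therefore gives $(\sqrt{\alpha f_q}-r)_+^2$, which is the plain RDT bound $\phi_0$ of [1].

**3) *Handling the dual.*** The elements of $\mathcal W$ are exactly the functions $w=1/(1+\lambda)$ with $\lambda(t)=\chi+\int_t^1\gamma$, where $\chi>0$ and $\gamma\ge0$ is bounded and nondecreasing. Let $\ell(z)=(|z|-Y)^2$. For $K\le\infty$ and $\chi\geq0$, set
$$\Psi_K(\gamma,\chi)=\inf_u\mathbb E\Big[\frac{\ell(H+B_1+\int\gamma u)}{1+\chi}\wedge K+\int\gamma u^2\Big],$$
where $u$ ranges over progressively measurable controls of finite cost.

**Lemma 1.** *For $\chi>0$ we have $\Psi_\infty(\gamma,\chi)=Q_w(Y,H)$, and $\Psi_K\uparrow\Psi_\infty$ as $K\to\infty$.*

*Proof.* Note that $\ell(z)/(1+\chi)=w(1)\min_\pm(z\mp Y)^2$. Fix a sign $S$ and let $X_t=H+B_t-YS_t+\int_0^t\gamma u$. Since $w'=\gamma w^2$, Itô's formula gives
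$$\mathbb E\Big[w(1)X_1^2+\int\gamma u^2\Big]=w(0)X_0^2+\mathbb E\int w(1-Ya)^2+\mathbb E\int\gamma(u+wX)^2 .$$
The linear feedback $u=-wX$ makes the last term vanish. Minimizing over $S$ proves the first claim.

For the second, take a control whose $K$-truncated cost is at most $C=\Psi_\infty+1$, and let $\Xi=\int\gamma u^2$. Since $\mathbb E\Xi\le C$, some $T\in[K^{1/4},K^{1/2}]$ satisfies $T\,\mathbb P(\Xi>T)\le4C/\log K$. Switch the control off when its running cost reaches $T$. The terminal loss is then at most $M=C'(1+B_1^2+T)$, with $C'$ independent of $u$ and $K$. The untruncated cost of the new control exceeds the truncated cost of the old one by at most $\mathbb E[M;\ \Xi>T\text{ or }M>K]$. This tends to zero uniformly in $u$. ∎

**4) *Strong duality.*** We use the following result. For deterministic $f$ it is contained in the main theorem of [5]. The version with random $f$ is due to [6]. We quote it as reported in [7, Sections 1.2 and 7], in the normalization of [5].

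**Theorem A.** *Let $\mathbf b_i\in\mathbb R^N$ be independent standard Gaussian vectors, and let $m/N\to\alpha$. Let $f_i:\mathbb R\to\mathbb R$ be i.i.d. random functions, independent of the $\mathbf b_i$, with a common deterministic bound and Lipschitz constant. With $d\boldsymbol\omega$ the uniform probability measure on the unit sphere,*
$$\lim_N\frac1N\mathbb E\log\int e^{\sum_{i\le m}f_i(\mathbf b_i^T\boldsymbol\omega)}d\boldsymbol\omega=\inf_\zeta\Big\{\alpha\,\mathbb E V_{f_1}(\zeta)+\frac12\int\Big(\frac1{\int_t^1\zeta}-\frac1{1-t}\Big)dt\Big\}.$$
*Here $\zeta:[0,1]\to[0,1]$ is nondecreasing, and $V_f(\zeta)=\sup_u\mathbb E_B[f(B_1+\int\zeta u)-\frac12\int\zeta u^2]$.*

**Theorem 1.** *For every $\alpha>0$, $\xi(c,x)/n\to\xi_\infty(x,r)$ in probability, uniformly on compact subsets of $\{x,r\ge0\}$. The limit is continuous.*

*Proof.* Fix $r>0$. Let $E_n^K$ be (1) with each summand truncated at $K$. The truncated summands are $2\sqrt K$-Lipschitz functions of $\mathbf b_i^T\boldsymbol\omega$.

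*Zero temperature.* Apply Theorem A to $-\beta/2$ times these summands, and put $\gamma=\beta\zeta$. A spherical cap of radius $1/\beta$ has measure at least $(3\beta)^{-N}$. On such a cap the sum differs from its value at the center by at most $2\sqrt{Km}\|A\|/\beta$. Hence all limit points of $\mathbb EE_n^K/n$ lie within $O(\beta^{-1}\log\beta)$ of
$$\sup_{\gamma\le\beta}\Big\{\alpha\,\mathbb E\Psi_K(\gamma,0)-\int\Big(\frac1{\int_t^1\gamma}-\frac1{\beta(1-t)}\Big)dt\Big\},\tag{6}$$
where $H=xY$ and $\mathbb E$ averages over $Y$. We claim that, as $\beta\to\infty$, (6) converges to
$$\sup_{\gamma,\ \chi>0}\Big\{\alpha\,\mathbb E\Psi_K(\gamma,\chi)-\int\frac1\lambda\Big\}.\tag{7}$$
Both directions use the identity $\frac{\ell(z)}{1+\chi}\wedge K=\min_e\{\ell(z+e)\wedge K+e^2/\chi\}$.

For the upper bound, the identity gives $\Psi_K(\gamma,0)\le\Psi_K(\gamma,\chi)+K\chi$. Adding $\chi$ to both denominators in (6) decreases the integral. With $\chi=1/\beta$, we see that (6) exceeds (7) by at most $(\alpha K+\log(1+\beta^2))/\beta$.

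For the lower bound, fix $(\gamma,\chi)$ and define $\gamma_\beta$ by replacing $\gamma$ with $\beta$ on $[1-\chi/\beta,1]$. A displacement $e$ produced on this interval costs at least $e^2/\chi$, so $\Psi_K(\gamma_\beta,0)\ge\Psi_K(\gamma,\chi)$. The integral in (6) for $\gamma_\beta$ tends to $\int1/\lambda$.

Thus $\mathbb EE_n^K/n$ converges to (7). By Lemma 1 and $1/\lambda=w/(1-w)$, the value (7) increases to $\sup_{\mathcal W}\mathcal P$ as $K\to\infty$.

*Removing the truncation.* Let $E_n(I)$ be (1) with the rows in $I$ deleted, so that $E_n^K=\min_I\{K|I|+E_n(I)\}$. Outside an event of exponentially small probability, $E_n\le Cn$. In that case $E_n^K\ge\min_{|I|=k}E_n(I)$ with $k=\lceil Cn/K\rceil$.

Each $\sqrt{E_n(I)}$ is a $(1+\sqrt c)/r$-Lipschitz function of $A$. By Gaussian concentration and a union bound, these $\binom mk$ variables all lie within $o_K(1)\sqrt n$ of their common mean, with exponentially high probability. Evaluating the deleted rows at a minimizer for the remaining ones gives $\mathbb EE_n\le\mathbb EE_n(I)+Ck$. Therefore $\limsup_n\mathbb E(E_n-E_n^K)/n\to0$ as $K\to\infty$.

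It follows that $\mathbb EE_n/n\to\sup_{\mathcal W}\mathcal P$, and concentration gives convergence in probability. The case $r=0$ is the law of large numbers. Finally, $\sqrt{\xi/n}$ is $\|A\|/\sqrt n$-Lipschitz in $(x,r)$, which gives uniformity and continuity. ∎

## 3 Descending along the exact manifold

### 3.1 A comparison inequality

Let $w(0)=1$ and $Y>0$. Expanding the squares in (2) gives $Q_w=\int w+Y^2+H^2-2YU(H)$, where
$$U(H)=U_{w,Y}(H)=\sup_S\Big\{H\,\mathbb ES+\mathbb E\int\Big(wa-\frac Y2(w-1)a^2\Big)\Big\}.\tag{8}$$
The function $U$ is even, convex and $1$-Lipschitz, and $U(H)\ge|H|$. Moreover,
$$D(w)=\mathbb E\big[2Y\,U_{w,Y}(xY)-(1+x^2)Y^2\big].\tag{9}$$
Let $G_s(H)=\mathbb E|H+sZ|$. Then $\partial_HG_s=2\Phi(H/s)-1$ and $\partial_sG_s=2\varphi(H/s)$.

**Lemma 2.** *For every $w\in\mathcal K$ with $w(0)=1$ and all $Y,\sigma>0$, the function $e^{H^2/2\sigma^2}\big(U(H)-G_\sigma(H)\big)$ is nondecreasing on $H\ge0$.*

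*Proof.* By uniform approximation, it suffices to treat step functions $w=w_j$ on $[t_{j-1},t_j)$ with $1=w_1<\dots<w_k$. Put $e_j=Y(w_{j+1}-w_j)$. In (8), we have $\mathbb E\int wa=\mathbb E[S\int w\,dB]$, and the quadratic term is $-\sum_j\frac{e_j}2(1-\mathbb ES_{t_j}^2)$. Write
$$-\tfrac12(1-S_t^2)=\max_{|u|\le1}\{uS_t-\tfrac12(1+u^2)\}$$
and maximize over $S$ first. Backward induction then gives
$$U=P_{\tau_1}T_{e_1}P_{\tau_2}\cdots T_{e_{k-1}}P_{\tau_k}|\cdot|,\qquad \tau_j=w_j^2(t_j-t_{j-1}),$$
where
$$P_\tau V(H)=\mathbb EV(H+\sqrt\tau Z),\qquad T_eV(H)=\max_{|u|\le1}\Big\{V(H+eu)-\frac e2(1+u^2)\Big\}.$$
Both operators preserve the class of even, convex, $1$-Lipschitz functions $V\ge|\cdot|$. For such $V$, define its *width* $s(H)\ge0$ by $V(H)=G_{s(H)}(H)$. (In option pricing this is the Bachelier implied volatility.) The width of $|\cdot|$ is zero. We show that the width remains nondecreasing on $H>0$ at each step.

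*The operator $P_\tau$.* We use the classical variation diminishing argument. Fix $\rho>0$. There is $z_0\in[0,\infty]$ such that $V\le G_\rho$ on $(0,z_0)$ and $V\ge G_\rho$ on $(z_0,\infty)$. If $z_0=\infty$, then $P_\tau V\le G_{\sqrt{\rho^2+\tau}}$ everywhere. Otherwise $P_\tau V(H)-G_{\sqrt{\rho^2+\tau}}(H)$ has the sign of
$$\int_0^\infty(V-G_\rho)(z)\,e^{-z^2/2\tau}\frac{\cosh(Hz/\tau)}{\cosh(Hz_0/\tau)}\,dz,$$
whose integrand is nondecreasing in $H$. So once the new width exceeds $\sqrt{\rho^2+\tau}$, it stays above that value. It is always at least $\sqrt\tau$, and hence it is nondecreasing.

*The operator $T_e$.* Wherever $s>0$, the width is locally Lipschitz and, almost everywhere,
$$V'(H)=2\Phi(H/s)-1+2\varphi(H/s)\,s'(H).\tag{10}$$
For $u\in(0,1)$, define $\psi>0$ by $u=2\Phi(\psi)-1$, and let $J(u)=u+2\varphi(\psi)/\psi$. Then $HJ(u)=G_{H/\psi}(H)>H$. By (10), at a point where $V'(H)=u$,
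$$s'(H)\ge0\iff s(H)\ge H/\psi\iff V(H)\ge HJ(u).\tag{11}$$
We also have $2uJ(u)\ge1+u^2$. Indeed, the difference $4u\varphi(\psi)/\psi-1+u^2$ vanishes at $\psi=\infty$, and its derivative in $\psi$ is $4\varphi(\psi)\psi^{-2}(2\psi\varphi(\psi)-u)\le0$.

The function $V$ to which $T_e$ is applied is an output of $P_\tau$. So it is smooth, with $0<V'<1$ on $H>0$. For $H>0$, any maximizer $u$ in $T_eV(H)$ lies in $(0,1)$ and satisfies $u=V'(H+eu)$. By (11),
$$T_eV(H)\ge(H+eu)J(u)-\frac e2(1+u^2)\ge HJ(u).$$
In particular the new width is positive. Since $(T_eV)'(H)=u$ at points of differentiability, (11) shows that it is nondecreasing.

*Conclusion.* Apply (10) to $U$, with $s=s(H)$:
$$U'(H)+\frac H{\sigma^2}U(H)\ \ge\ G_s'(H)+\frac H{\sigma^2}G_s(H).$$
The derivative of the right side in $s$ is $2H\varphi(H/s)(\sigma^{-2}-s^{-2})$, so the right side is smallest at $s=\sigma$. This proves the claim. ∎

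### 3.2 Descent curves

A *descent curve* is one of the curves
$$x^2+\sigma^2r^2=1\quad(\sigma>0),\qquad\qquad x=1+kr^{3/2}\quad(k\ge0),$$
parametrized by $r$. They all end at the signal, and they cover $\{x\ge0,\ r>0\}$. The ellipses with $\sigma\ge1$ lie in $\mathcal D$ and cover $\mathcal D\cap\{r>0\}$. Put
$$n_0=\frac{16}\pi-5>0.0929,\qquad \varsigma(x,r)=n_0\frac{(1-x^2)_+^2}{r^2}.$$

We need two elementary facts. First,
$$\mathsf k(\rho):=\mathbb E|g|\,|\rho g+\sqrt{1-\rho^2}Z|=\tfrac2\pi\big(\sqrt{1-\rho^2}+\rho\arcsin\rho\big)$$
is a power series in $\rho^2$ with nonnegative coefficients. Second, for $j\ge2$ and $z,z_0\ge0$,
$$z^j-z_0^j-jz_0^{j-1}(z-z_0)\ge(j-1)z_0^{j-2}(z-z_0)^2,\tag{12}$$
with equality at $z=0$.

**Lemma 3.** *Let $w\in\mathcal K$. Along an ellipse, $D(w)/r+n_0\sigma^4w(0)\,r$ is nonincreasing in $r$. Along the other descent curves, $D(w)/r$ is nonincreasing in $r$.*

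*Proof.* Assume $w(0)=1$. The variable $Y$ has density $2r\varphi(rY)$. On $x=1+kr^{3/2}$, (9) reads
$$\frac{D(w)}r=4\int_0^\infty Y\big(U_{w,Y}(xY)-xY\big)\varphi(rY)\,dY-k^2 .$$
This is nonincreasing in $r$, because $U(H)-H$ is nonnegative and nonincreasing.

On an ellipse, $\varphi(rY)=\varphi(Y/\sigma)e^{x^2Y^2/2\sigma^2}$. With $\Delta(x)=2\mathsf k(x)-1-x^2$, (9) becomes
$$\frac{D(w)}r=4\int_0^\infty Y\varphi(Y/\sigma)\,e^{x^2Y^2/2\sigma^2}(U_{w,Y}-G_\sigma)(xY)\,dY+\frac{\sigma^3\Delta(x)}{(1-x^2)^{3/2}}.$$
The integral is nondecreasing in $x$ by Lemma 2. Since $\sigma r=\sqrt{1-x^2}$, it remains to prove
$$N(x):=(1-x^2)\Delta'(x)+3x\Delta(x)\ge n_0x(1-x^2)^2 .$$
A calculation gives $N'=8\mathsf k-5-3x^2$ and $N(0)=N(1)=N'(1)=0$. So $N(x)/x=\sum_jn_jz^j$ with $z=x^2$, constant term $n_0$, and $n_j\ge0$ for $j\ge2$. The series and its derivative vanish at $z=1$. Therefore
$$N(x)/x=\sum_{j\ge2}n_j\big(z^j-1-j(z-1)\big)\ge n_0(1-z)^2,$$
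by (12) and its equality case. ∎

For scalars $w\in[0,1)$ and $v\in(0,3)$, write $p=w/(1-w)$ and define
$$h_\alpha(w,v)=3p^2+p-\alpha w+v\big(\alpha-(1+p)^2\big).$$

**Lemma 4.** *Let $v\in\mathcal K$ with $v<3$, and let $\kappa>0$. Suppose that, at every point with $r>0$ of a descent curve,*
$$\int h_\alpha(w(t),v(t))\,dt+\alpha\varsigma\,w(0)-\alpha D(v)\ge2\kappa\qquad\text{for all }w\in\mathcal W.\tag{13}$$
*Then $\xi_\infty-\kappa r^2$ is nondecreasing in $r$ along that curve.*

*Proof.* Fix $r_0>0$ and $w\in\mathcal W$. For $r\ge r_0$ put
$$w_r=(r_0/r)^3w+\big(1-(r_0/r)^3\big)v/3\in\mathcal W.$$
Let $D_r$ and $\mathcal P_r$ denote the functionals at the point of the curve with coordinate $r$. The function $\Pi(r)=r^2\mathcal P_r(w_r)$ is continuous. Since $r\partial_rw_r=v-3w_r$,
$$r\partial_r\Big[r^2\int\Big(\alpha w_r-\frac{w_r}{1-w_r}\Big)\Big]=r^2\int h_\alpha(w_r,v).$$
For $r'=re^\eta$ with $\eta\downarrow0$, we have $w_{r'}=e^{-3\eta}w_r+(1-e^{-3\eta})v/3$. Subadditivity and Lemma 3 give
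$$r'^2D_{r'}(w_{r'})\le r^3\frac{D_{r'}(w_r)}{r'}+\eta r^2D_r(v)+o(\eta)\le r^2D_r(w_r)+\eta r^2\big(D_r(v)-\varsigma w_r(0)\big)+o(\eta).$$
By (13), the lower right Dini derivative of $\Pi$ is at least $2\kappa r$. Thus the value of $\xi_\infty$ at $r$ is at least $\Pi(r)\ge r_0^2\mathcal P_{r_0}(w)+\kappa(r^2-r_0^2)$. Take the supremum over $w$. ∎

## 4 Phase transition

### 4.1 An explicit test profile

In (13), $D$ is evaluated only at $v$, which we may choose. Let $v_\epsilon(t)=1/(1-\epsilon t)$ with $0<\epsilon<1$. Up to scale, this corresponds to a constant $\gamma$. Lemma 1, homogeneity, and the formula $-\log\mathbb Ee^{-F(B_1)}=\inf_u\mathbb E[F(B_1+\int u)+\frac12\int u^2]$ for bounded $F$ [16] give
$$Q_{v_\epsilon}(Y,H)=-\frac2\epsilon\log\mathbb E\,e^{-\frac{\epsilon\,\ell(H+Z)}{2(1-\epsilon)}}=\int v_\epsilon-\frac2\epsilon\log\sum_\pm e^{-\epsilon(Y\mp H)^2/2}\,\Phi\Big(\frac{\epsilon Y\pm(1-\epsilon)H}{\sqrt{1-\epsilon}}\Big).$$
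Hence, for $0\le x\le1$,
$$\epsilon D(v_\epsilon)\le2\,\mathbb E\log\big(1+e^{-2\epsilon xg^2/r^2}\big)+2\,\mathbb E\log\Phi\Big(\frac{|g|}{r\sqrt{1-\epsilon}}\Big)-\epsilon\frac{(1-x)^2}{r^2}.\tag{14}$$
Let $\Gamma(z)=0.119z-0.033z^2$. It increases on $[0,1]$ to $\Gamma(1)=0.086$.

**Lemma 5.** *Let $v(t)=b/(25-24t)$ with $b>0$. On $\mathcal D\cap\{r>0\}$,*
$$D(v)\le\frac b{24}\big(0.288+\Gamma(1-x^2)\big).$$

*Proof.* We have $D(v)=\frac b{24}\epsilon D(v_\epsilon)$ with $\epsilon=0.96$. We bound the terms of (14).

*First term.* The function $\log(1+u)$ has negative fourth derivative. So on $[0,1]$ it lies below its cubic Hermite interpolant at $0$ and $1$, which gives
$$\log(1+u)\le u-0.4205u^2+0.1138u^3.$$
Put $q=(1+3.84x/r^2)^{-1/2}$ and $\theta=1-q^2$. The first expectation in (14) is then at most $q\,R(\theta)$, where
$$R(\theta)=1-0.4205(1+\theta)^{-1/2}+0.1138(1+2\theta)^{-1/2}.$$
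The function $R$ is increasing, is concave on $[0.1,1]$, and has $R(0.1)<0.708$. Its tangent at $3/4$ therefore gives $R(\theta)\le0.708+0.062\theta$ on $[0,1]$. So the first term is at most $1.54q-0.124q^3$.

*Second term.* Let $\bar\Phi=1-\Phi$. For $s\ge0$ we have $-\log\Phi=\sum_{j\ge1}\bar\Phi^j/j\le(2\log2)\bar\Phi$. We integrate the term $j=1$ exactly, and use $\bar\Phi(s)\ge(\frac12-\varphi(0)s)_+$ for $j\ge2$. For $r\le1$ this yields
$$-\mathbb E\log\Phi\Big(\frac{5|g|}r\Big)\ge\frac{2r\varphi(0)}5\int_0^\infty(-\log\Phi(s))\Big(1-\frac{s^2}{50}\Big)ds\ge\frac r5\Big(\frac1\pi+\frac34-\log2-\frac{2\log2}{75\pi}\Big).$$
So the second term is at most $-0.147r$.

*Reduction to the arc.* We have shown
$$\epsilon D(v_\epsilon)\le1.54q-0.124q^3-0.147r-0.96(1-x)^2/r^2.$$
With $x/r^2$ fixed, the right side has $r$-derivative $1.92(1-x^2)/r^3-0.147>0$ in $\mathcal D$, while $\Gamma(1-x^2)$ does not increase. It therefore suffices to treat the arc $x^2+r^2=1$.

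Parametrize the arc by $y=(1-x)/r\in[0,1]$. Then $r=2y/(1+y^2)$ and $q=yP^{-1/2}$, where $P=0.96+y^2-0.96y^4\ge0.96$. We must show
$$F(y):=1.54q-0.124q^3-0.96y^2-0.147r-\Gamma(r^2)\le0.288.$$
We have $0\le q\le1$ and $q'=0.96(1+y^4)P^{-3/2}$, so $q'^2\le4.17$. Also $P'\le0.556$, and $y^4<0.272$ wherever $P'>0$. Hence
$$q''\ge-1.44(1+y^4)(P')_+P^{-5/2}\ge-1.13.$$
Finally $r''\le0$ and $r'^2\le4$. Together these give
$$F''\ge-1.54\cdot1.13-0.744\cdot4.17-1.92-0.238\cdot4>-8 .$$
On an interval of length $l$, $F$ thus exceeds its larger endpoint value by at most $l^2$. The following values, rounded up, complete the proof.

| $y$ | 0 | .1 | .2 | .3 | .4 | .45 | .5 | .55 | .6 | .7 | .8 | .9 | 1 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $F$ | 0 | .113 | .196 | .250 | .278 | .284 | .2853 | .283 | .277 | .257 | .233 | .215 | .223 |

∎

### 4.2 A single funneling point

**Theorem 2.** *For every $\alpha\ge4/3$ there is $\kappa>0$ such that $\xi_\infty-\kappa r^2$ is nondecreasing in $r$ along every descent curve in $\mathcal D$. In particular, the signal is the only funneling point on $\mathcal D$. For $\alpha\ge4$ both statements hold on the whole quadrant $\{x,r\ge0\}$.*

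*Proof.* On $r=0$ we have $\xi_\infty=\alpha(1-x)^2$, and every point with $r>0$ lies on a descent curve. By Lemma 4 it suffices to verify (13).

**1) *Large $\alpha$.*** In (5), $f_q=1+c-2\sqrt c\,\mathsf k(\rho)$ with $\rho=x/\sqrt c$. Both $\mathsf k$ and $\mathsf k^2$ are convex in $\rho^2$, with $\mathsf k(0)=2/\pi$ and $\mathsf k(1)=1$. Hence
$$f_q\ge2\sqrt c\,(1-\mathsf k)\ge(2-4/\pi)r^2\ \text{ on }\mathcal D,\qquad f_q\ge c\,(1-\mathsf k^2)\ge(1-4/\pi^2)r^2\ \text{ everywhere}.$$
Write either bound as $f_q\ge k_0r^2$, and take $v$ constant. The left side of (13) is at least
$$\min_{p\geq0}\big\{\mathsf g(p)+v\big(\alpha k_0-(1+p)^2\big)\big\},\qquad \mathsf g(p)=3p^2+p-\frac{\alpha p}{1+p}.$$
Let $p_0=\sqrt{\alpha k_0}-1$, and suppose that $\alpha>4k_0/(3k_0-1)^2$. Then $p_0>0$ and $\mathsf g(p_0)>0$. Since $\mathsf g$ is convex with $\mathsf g(0)=0$, the choice $v=\mathsf g'(p_0)/(2+2p_0)$ is positive, and clearly $v<3$. The function in braces is then convex and stationary at $p_0$. Its minimum is $\mathsf g(p_0)>0$.

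The condition on $\alpha$ holds for $\alpha\ge2.1$ when $k_0=2-4/\pi$, and for $\alpha\ge4$ when $k_0=1-4/\pi^2$.

**2) *The range $4/3\le\alpha\le2.1$.*** Take $v(t)=b/(25-24t)$, with $b=0.6$ for $\alpha\le1.5$ and $b=1.2$ otherwise. Then $v\ge0.024$. Put $\delta=\alpha-1$ and $m_\alpha(v)=\min_{0\le w<1}h_\alpha(w,v)$.

We first use the term $\alpha\varsigma w(0)$ in (13). Let $\bar w=0.043$. We claim that
$$h_\alpha(w,v)\ge m_\alpha(v)+4.5(\bar w-w)_+^2.\tag{15}$$
For $w\le\bar w$, the difference $h_\alpha(w,v)-h_\alpha(\bar w,v)$ increases with $\alpha$ and $v$. So it is enough to bound it at $\alpha=4/3$, $v=0.024$. There $\partial_wh_\alpha(\bar w,v)<0$, and
$$h_\alpha(w,v)=\delta v-(\delta+2v)w+\sum_{j\ge2}\big(3j-2-(j+1)v\big)w^j .$$
By (12), the difference is at least $(3.928+2\cdot6.904\,\bar w)(\bar w-w)^2$. This proves (15).

On $\mathcal D$ we have $\varsigma\ge\varsigma_0:=0.0929(1-x^2)$. By (3), $w(0)\ge3\int(1-t)^3w(t)\,dt$. Hence $\alpha\varsigma w(0)\ge\int\nu w$ with $\nu(t)=4\varsigma_0(1-t)^3$. Also $4.5(\bar w-w)_+^2+\nu w\ge\nu\bar w-\nu^2/18$, and
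$$\int\Big(\nu\bar w-\frac{\nu^2}{18}\Big)=0.043\,\varsigma_0-\frac8{63}\varsigma_0^2\ge\frac{\Gamma(1-x^2)}{30}.$$
Combine this with (15) and Lemma 5, using $\alpha b/24\ge1/30$ and $\Gamma\le0.086$. The left side of (13) is at least
$$\int m_\alpha(v(t))\,dt-\Theta,\qquad\Theta=0.374\,\frac{\alpha b}{24}-\frac{0.086}{30}.\tag{16}$$
For fixed $b$ this is concave in $\alpha$. It is therefore enough to check the endpoints of the two intervals.

To bound $m_\alpha$, write
$$h_\alpha=\delta v-(\delta+2v)p+(3+\alpha-v-\alpha w)p^2 .$$
At its minimizer,
$$\delta+2v=(6-2v)p+\alpha w(2-w)\ge2(3+\alpha-b)w,$$
since $p\ge w+w^2$ and $6-2v\ge\alpha$. Set
$$c_0=\frac\alpha{2(3+\alpha-b)},\qquad c_1=3+\alpha-c_0\delta,\qquad c_2=\frac{1+2c_0}{c_1}.$$
At the minimizer the coefficient of $p^2$ is at least $c_1(1-c_2v)>0$. Thus
$$m_\alpha(v)\ge\delta v-\frac{(\delta+2v)^2}{4c_1}\Big(1+c_2v+\frac{c_2^2v^2}{1-c_2b}\Big).\tag{17}$$
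We integrate this polynomial using $\int v=\frac b{24}\log25$ and $\int v^j=\frac{b^j(1-25^{1-j})}{24(j-1)}$ for $j\ge2$.

| $\alpha$ | $b$ | integral of (17), rounded down | $\Theta$, rounded up |
|---|---|---|---|
| $4/3$ | 0.6 | 0.00971 | 0.00960 |
| 1.5 | 0.6 | 0.0123 | 0.0112 |
| 1.5 | 1.2 | 0.0269 | 0.0252 |
| 2.1 | 1.2 | 0.0523 | 0.0365 |

So (16) is at least $10^{-4}$ throughout the range, and (13) holds. ∎

Theorem 1 transfers this to finite $n$. Let $\alpha\ge4/3$ and $\eta>0$. With probability tending to one, simultaneously on all descent curves in $\mathcal D$, moving from $r'$ to any $r<r'$ lowers $\xi/n$ by at least $\kappa(r'^2-r^2)-\eta$.

### 4.3 Multiple funneling points

**Theorem 3.** *There is $\alpha_1>1$ such that, for $1<\alpha<\alpha_1$, the manifold $\xi_\infty$ has a funneling point on $\mathcal D$ other than the signal.*

*Proof.* Let $\delta=\alpha-1\in(0,1]$. We find a low point and a barrier that separates it from the signal.

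*The low point.* Let $w\in\mathcal K$ with $w(0)=1$, and use $S=\operatorname{sign}B_{1/4}$ in (8). Its integrand $a$ is nonnegative and supported on $[0,1/4]$, where $1\le w\le4/3$ by (3). Hence $U\ge0.39-Y/6$, and so $U(xY)-xY\ge0.15$ for $Y\le0.2$. Since $U(H)\ge H$ always, (9) gives $D(w)\ge r/250-r^2$ on the arc $x^2+r^2=1$.

Let $(x_1,r_1)$ be the point of the arc with $r_1=1/500$. There $D(w)\ge d_1w(0)$ for all $w\in\mathcal K$, with an absolute constant $d_1>0$. The function $\alpha w-w/(1-w)$ is at most $\delta\min(w,\delta)$, and it is negative for $w\ge\delta$. So $\mathcal P(w)\le0$ if $w(0)\ge\delta$. Otherwise (3) gives
$$\mathcal P(w)\le w(0)\Big(\delta+\delta\log\frac\delta{w(0)}-d_1\Big)\le\delta^2e^{-d_1/\delta}.$$
Therefore $\xi_\infty(x_1,r_1)\le e^{-d_1/\delta}$.

*The barrier.* Put $d_2=d_1/7$. For $\epsilon,x\ge1/2$, (14) gives $D(v_\epsilon)\le4r$ on $\mathcal D$. Fix $x_2\in(x_1,1)$ with $4\sqrt{1-x_2^2}\le d_2$, and consider the segment $\mathcal D\cap\{x=x_2\}$.

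Let $r_2=(1-x_2)/3$. For $r\le r_2$, constant profiles give $\sqrt{\xi_\infty}\ge\sqrt{f_q}-r\ge1-x_2-2r\ge r_2$.

For $r\ge r_2$, choose $1-\epsilon=e^{-6d_2/\delta}$ and $w=\frac\delta4(1-\epsilon)v_\epsilon$. For small $\delta$ we have $\epsilon\ge1/2$. Since $w\le\delta/4$, we have $\alpha w-w/(1-w)\ge\delta w/2$. Also $\int v_\epsilon\ge6d_2/\delta$ and $\alpha D(v_\epsilon)\le2d_2$. Hence
$$\xi_\infty(x_2,r)\ge\tfrac14r_2^2\,d_2\,\delta\,e^{-6d_2/\delta}.$$

For small $\delta$, both lower bounds exceed $e^{-7d_2/\delta}\ge\xi_\infty(x_1,r_1)$. A minimizer of $\xi_\infty$ on $\mathcal D\cap\{x\le x_2\}$ then has $x<x_2$, so it is a local minimizer on $\mathcal D$. ∎

## 5 Conclusion

The lower bounds of [1] can be replaced by the exact limit (4), and the shape of this limit can be controlled without solving its variational problem. Let $\alpha^*$ be the smallest ratio above which the exact manifold always has a single funneling point on $c\le1$. Theorems 2 and 3 give
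$$1<\alpha^*\le\frac43 .$$
The transition therefore lies strictly between the information theoretic threshold and the lifted RDT prediction $1.4$. We have not determined the exact value of $\alpha^*$, and we have not treated the loss with squared magnitudes.
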